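# The Price of Stability in non-Markov Automata Games: Exponential Bounds for Discounting and Temporal Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

Pendrith and McGarity (1997) showed that optimal observation-based policies of a non-Markov decision process are learning equilibria under undiscounted Monte Carlo credit assignment, and that discounting or temporal differences can destroy this property. We ask how much value is lost at the best equilibrium that remains. We consider finite horizon processes with nonnegative rewards, and policies that are greedy for their own every-visit TD($\lambda$) values.

We construct two-step processes with $m$ observation/action pairs that have exactly one equilibrium whenever $\gamma>0$ and $\gamma\lambda<1$. It earns less than $2^{(8-m)/6}$ of the optimum. The processes do not depend on $\gamma$ or $\lambda$, so this loss persists as both approach 1. An exponential loss is the worst possible: if $\gamma\lambda>0$, every two-step process has an equilibrium earning at least $(\gamma\lambda/5)^{5m}$ of the optimum. For a fixed process of horizon $L$, we prove a guarantee of $L^{-m(L-1)}$ in the limit $\gamma\lambda\to1$. Examples in which observations recur match its exponent to within a factor $O(\log L)$.

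## Introduction

A "direct" reinforcement learning (RL) method treats observations as if they were Markov states (Singh, Jaakkola, & Jordan 1994). Pendrith and McGarity (1997) analysed such methods as games with one player for each observation. They proved that undiscounted Monte Carlo returns keep optimal policies stable. They also gave examples in which a discount factor $\gamma<1$, or a trace parameter $\lambda<1$, makes the optimal policy unstable.

Those examples leave room for an approximate version of the positive result. Their rewards are tuned to $\gamma$ or $\lambda$, except in the case of truncated returns, and instability of the optimum does not exclude a good equilibrium nearby. One might hope that, in any given process, taking $\gamma$ and $\lambda$ close enough to 1 restores a nearly optimal equilibrium.

There is evidence for this hope. Discounted gradient estimates approach the true gradient as the discount tends to 1 (Baxter & Bartlett 2001). Eligibility traces often find good memoryless policies in experiments (Loch & Singh 1998). In a linear-quadratic problem solved by Gözel (2026), a longer trace returns the learner's resting point to the optimum.

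In this paper we show that the hope is false, and determine how badly it can fail. Let $\rho$ be the value of the best learning equilibrium divided by the value of the best observation-based policy. This is the reciprocal of the *price of stability* (Anshelevich et al. 2008). Consider processes with nonnegative rewards, horizon $L$ and $m$ observation/action pairs. Undiscounted Monte Carlo gives $\rho=1$. Otherwise we obtain the bounds in Table 1.

| Setting | Every process has | Some process has |
|---|---|---|
| $L=2$, fixed $0<\gamma\lambda<1$ | $\rho\ge(\gamma\lambda/5)^{5m}$ | $\rho<2^{-(m-8)/6}$ |
| $L=2$, $\gamma\lambda\uparrow1$ | $\liminf\rho\ge2^{-m}$ | $\rho<2^{-(m-8)/6}$ |
| $L$ even, $\gamma\lambda\uparrow1$ | $\liminf\rho\ge L^{-m(L-1)}$ | $\rho<2^{-(m-8)L/12}$ |

Table 1: Bounds on the best equilibrium. The examples have $m=8,14,20,\dots$, and each works for all $\gamma>0$ and $\lambda$ with $\gamma\lambda<1$ at once.

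The closest negative result we know is that of Nota and Thomas (2020). They show that the usual discounted policy update need not be a gradient, and can converge to the worst policy. Their example of the latter has $\gamma=0$, and they point to long-horizon versions for larger $\gamma$. Our main example has two steps and does not change with $\gamma$.

On the positive side, Perkins and Pendrith (2002) prove that Sarsa and Q-learning have fixed points under continuous exploration rules, without bounding their value. Guarantees on value have relied on small aggregation error (Van Roy 2006), or on structural conditions and a modified algorithm (Eberhard, Vernade, & Muehlebach 2026). Our guarantees place no restriction on how the process depends on its history.

## Learning Automata Games

We begin with the mechanism behind the examples. Take two observations, $A$ and $B$, and a directed graph whose vertices are their actions. Each arc $u\to v$ joins actions of different observations and has a weight $\omega(u,v)>0$. Absent arcs have weight 0.

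In the *arc process* of this graph, a fair coin decides whether the agent sees $A$ then $B$, or $B$ then $A$. If it takes action $u$ first and action $v$ second, it receives $\omega(u,v)$ at the second step. There is no other reward.

Write $\beta=\gamma\lambda$. The player who moves second is credited with the whole reward. The player who moves first is credited with $\beta$ times the reward, plus a bootstrapped term that does not depend on its action. Each player therefore ranks its actions $v$ by

$$q_v=\sum_u\omega(u,v)\,\pi_u+\beta\sum_u\omega(v,u)\,\pi_u, \tag{1}$$

where $\pi_u$ is the probability that the other player chooses $u$. When $\beta=1$ the players have a common payoff. When $\beta<1$, each prefers the head of an arc to its tail.

Let the graph be a directed cycle of $2K\ge6$ actions with unit weights, so that $q_j=\pi_{j-1}+\beta\pi_{j+1}$. Table 2 shows the case $K=3$, which is a version of the cyclic game of Shapley (1964).

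| | $B$ plays 1 | $B$ plays 3 | $B$ plays 5 |
|---|---|---|---|
| $A$ plays 0 | $\beta,\ 1$ | $0,\ 0$ | $1,\ \beta$ |
| $A$ plays 2 | $1,\ \beta$ | $\beta,\ 1$ | $0,\ 0$ |
| $A$ plays 4 | $0,\ 0$ | $1,\ \beta$ | $\beta,\ 1$ |

Table 2: Payoffs to $A$ and $B$ for a cycle of six actions.

Suppose $\beta<1$ and $\pi_{j-1}=0<\pi_j$. Action $j$ earns $\beta\pi_{j+1}$, action $j+2$ earns at least $\pi_{j+1}$, and a best reply always earns something positive. So $j$ is not a best reply. An equilibrium must therefore use every action, and the indifference equations then make it uniform. It earns $2/K$ of the optimum, however close $\beta$ is to 1.

The reason is topological. The optimal policies form a circle, and the preference for heads pushes the players around it. The link between the Euler characteristic of a set of equilibria and its survival under perturbation is known in game theory (Demichelis & Ritzberger 2003; Govindan & Wilson 2005). Our task is to find how much value this effect can remove.

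## Learning Equilibria

A *process* has a finite set of observations, each with a finite set of actions. The total number of observation/action pairs is $m$. A trace consists of exactly $L\ge2$ pairs $\langle s_0,a_0\rangle,\dots,\langle s_{L-1},a_{L-1}\rangle$. Shorter episodes can be padded with a rewardless observation that has one action.

The distribution of $s_t$ may depend on all earlier pairs. The reward $r_t\ge0$ is any function of the pairs up to and including step $t$. We assume that every observation can be reached and that some positive reward can be earned.

A policy $\pi=(\pi_{sa})$ gives a distribution over actions at each observation. The policies form a polytope $\Pi\subset\mathbb R^m$. A policy is *fully mixed* if all its coordinates are positive. Its value is $J_\gamma(\pi)=E_\pi\sum_t\gamma^tr_t$, and we write $J$ for $J_1$. Throughout, $\gamma\in(0,1]$ and $\lambda\in[0,1]$.

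Given a table $Q$, put $V(s)=\sum_a\pi_{sa}Q(s,a)$. The TD($\lambda$) return (Sutton 1988) from step $t$ is

$$G_t=\sum_{k=t}^{L-1}\beta^{k-t}r_k+\gamma(1-\lambda)\sum_{k=t+1}^{L-1}\beta^{k-t-1}V(s_k). \tag{2}$$

Let $H_s$ be the set of possible histories that end on arrival at $s$, whether for the first time or not. For $h\in H_s$, let $l_h$ be the number of completed steps, $R(h)$ the undiscounted reward collected in them, and $p(h,\pi)$ the probability of $h$. A table $Q\ge0$ is *consistent* with $\pi$ if

$$\sum_{h\in H_s}p(h,\pi)\big(E_\pi[G_{l_h}\mid h,a]-Q(s,a)\big)=0\quad\text{for all }s,a. \tag{3}$$

A policy is a *learning equilibrium* if it is greedy for some consistent table, that is, if it uses only actions maximising $Q(s,\cdot)$. This is the notion of Pendrith and McGarity, with every visit counted. It describes the greedy resting points of Sarsa($\lambda$). The case $\lambda=0$ also covers 1-step Q-learning, and $\lambda=1$ is Monte Carlo. If no observation recurs within a trace, first-visit and every-visit updates coincide.

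We study

$$\rho(\gamma,\lambda)=\frac{\sup\{J_\gamma(\pi):\pi\text{ is a learning equilibrium}\}}{\max_{\pi\in\Pi}J_\gamma(\pi)}.$$

Since $\gamma^{L-1}J\le J_\gamma\le J$, an equilibrium with $J\ge c\max J$ shows that $\rho\ge\gamma^{L-1}c$.

## Policy Values as Polynomials

Summing over traces expresses $J$ as a homogeneous polynomial of degree $L$, with nonnegative coefficients, in the $m$ coordinates of $\pi$. We collect like monomials and call the results the *terms* of $J$. Differentiating the sum over traces gives

$$\frac{\partial J}{\partial\pi_{sa}}=\sum_{h\in H_s}p(h,\pi)\Big(R(h)+E_\pi[r_{l_h}+\dots+r_{L-1}\mid h,a]\Big). \tag{4}$$

Call $\pi$ *critical* if, at each $s$, it uses only actions maximising (4). Comparing (3) with (4) shows that the critical policies are exactly the learning equilibria for $\gamma=\lambda=1$. Optimal policies are critical, so $\rho(1,1)=1$. This is the every-visit form of Pendrith and McGarity's Theorem 1.

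We will often index the coordinates of $\pi$ by a single letter $i$, and write $\partial_i$ for the corresponding derivative.

## Analysis of the Best Learning Equilibrium

We first prove two lemmas, then the guarantees, and then the examples that limit them. In the lemmas we assume $\beta>0$ and write $\kappa=\beta^{L-1}$. Let $\bar R$ be the largest total reward of a trace.

**Lemma 1** *Each fully mixed $\pi$ has exactly one consistent table $Q^\pi$. It is continuous in $\pi$, with entries in $[0,\bar R/\kappa]$. The vector*

$$F_{sa}(\pi)=\sum_{h\in H_s}p(h,\pi)\big(R(h)+Q^\pi(s,a)\big)$$

*satisfies*

*(a) $F\ge\kappa\nabla J$ in every coordinate;*

*(b) $\pi\cdot F\le2LJ/\kappa$;*

*(c) $\|F-\nabla J\|_\infty\le2L\bar R(1-\kappa)/\kappa$.*

**Proof** The weights on the $V$ terms in (2) sum to at most

$$\gamma(1-\lambda)\sum_{j=0}^{L-2}\beta^j\le1-\lambda^{L-1}\le1-\kappa. \tag{5}$$

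A fully mixed policy reaches every observation, so (3) can be written $Q=g+\Gamma Q$. The entries of $g$ lie in $[0,\bar R]$, and $\Gamma$ is nonnegative with row sums at most $1-\kappa$. Both are continuous in $\pi$. The first claims follow from $Q^\pi=\sum_{j\ge0}\Gamma^jg$.

By (3), $F_{sa}$ is the right side of (4) with $G_{l_h}$ in place of $r_{l_h}+\dots+r_{L-1}$. We have $G_t\ge\kappa(r_t+\dots+r_{L-1})$, which gives (a). We also have

$$|G_t-(r_t+\dots+r_{L-1})|\le(1-\kappa)\bar R+(1-\kappa)\bar R/\kappa,$$

and $\sum_{h\in H_s}p(h,\pi)\le L$. This gives (c).

For (b), multiply (3) by $\pi_{sa}$ and sum, obtaining $\sum_tE\,V(s_t)=\sum_tE\,G_t$. In $\sum_tG_t$, each $r_k$ has coefficient at most $L$. By (5), each $V(s_k)$ has coefficient at most $1-\kappa$. Hence $\kappa\sum_tE\,V(s_t)\le LJ$, and

$$\pi\cdot F=\sum_tE[r_0+\dots+r_{t-1}]+\sum_tE\,V(s_t)\le LJ+LJ/\kappa.\qquad\square$$

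Two consequences will be used repeatedly. First, $F_{s\cdot}$ and $Q^\pi(s,\cdot)$ rank the actions at $s$ in the same order. Second, (3) is polynomial in $(\pi,Q)$ and the tables are bounded. So if fully mixed policies converge to $\pi$, a subsequence of their tables converges to a table consistent with $\pi$.

The next lemma turns a gap in the sizes of the terms of $J$ into an equilibrium above that gap. Put $C=8L/\kappa^2$.

**Lemma 2** *Let $P$ be the sum of some of the terms of $J$, and let $b>0$. Suppose that*

*(i) $J-P\le b/2$ on $\Pi$, and*

*(ii) every fully mixed $\pi$ with $\partial_iP(\pi)\le CP(\pi)$ for all $i$ has $P(\pi)\ge b$.*

*Then some learning equilibrium has $J\ge b$.*

**Proof** Let $\theta(\pi)\in[0,1]$ be continuous, equal to 1 where $P\le b/2$ and to 0 where $P\ge b$. On fully mixed policies define

$$F'=(1-\theta)F+\theta\nabla P.$$

Since $\nabla J\ge\nabla P\ge0$, Lemma 1(a) gives $F'\ge\kappa\nabla P$. Homogeneity gives $\pi\cdot\nabla P=LP$. Where $\theta<1$ we have $P>b/2$, so $J\le2P$ by (i). Lemma 1(b) therefore gives $\pi\cdot F'\le4LP/\kappa$ everywhere.

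For $0<\epsilon\le1/(2m)$, let $\Pi_\epsilon$ be the set of policies with all coordinates at least $\epsilon$. By Brouwer's theorem, the map sending $\pi$ to the Euclidean projection of $\pi+F'(\pi)$ onto $\Pi_\epsilon$ has a fixed point $\pi$. This point maximises $y\cdot F'(\pi)$ over $y\in\Pi_\epsilon$. So every action that does not maximise $F'_{s\cdot}$ has probability exactly $\epsilon$.

The maximising actions at each observation thus have total probability at least $1/2$. As $F'\ge0$, it follows that for all $i$,

$$\kappa\,\partial_iP\le F'_i\le2\,\pi\cdot F'\le8LP/\kappa.$$

By (ii), $P(\pi)\ge b$, so $\theta(\pi)=0$ and $F'(\pi)=F(\pi)$. Hence $J(\pi)\ge b$, and every action that is not greedy for $Q^\pi$ has probability $\epsilon$.

Let $\epsilon\to0$ along a subsequence on which the policies and tables converge. The limit is a learning equilibrium with $J\ge b$. □

**Theorem 1** *Suppose $\gamma\lambda>0$.*

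*(a) Every process has a learning equilibrium, and*

$$\rho\ge\gamma^{L-1}\left(\frac{\eta^L}{2m^L}\right)^{m^L},\qquad\text{where }\eta=\frac{(\gamma\lambda)^{2(L-1)}}{16Lm}.$$

*(b) Every process with $L=2$ has $\rho\ge(\gamma\lambda/5)^{5m}$.*

**Proof** (a) Note that $\eta=1/(2mC)$. Let the terms of $J$ have coefficients $c_1\ge\dots\ge c_M>0$, where $M\le m^L$, and put $c_{M+1}=0$. Let $k$ be the first index with $c_k\eta^L\ge2Mc_{k+1}$. Take $P$ to be the sum of the first $k$ terms, and $b=c_k\eta^L$. Condition (i) holds because $J-P\le Mc_{k+1}$.

For (ii), suppose $\pi$ is fully mixed and $\partial_iP\le CP$ for all $i$. The terms of $P$ that contain a coordinate smaller than $\eta$ sum to at most

$$\sum_{i:\,\pi_i<\eta}\pi_i\,\partial_iP\le m\eta CP=P/2.$$

Since $P(\pi)>0$, some term of $P$ has all its coordinates at least $\eta$. Thus $P(\pi)\ge b$.

By the choice of $k$, we have $b\ge2Mc_1(\eta^L/2M)^k$. Since $\max J\le Mc_1$, Lemma 2 gives the bound.

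(b) Here $C=16/\beta^2$. Put $\Lambda=4C^2=1024/\beta^4$. Let $d_i$ be the largest coefficient of a term of $J$ containing $\pi_i$. Number the coordinates that occur in $J$ so that $d_1\ge\dots\ge d_{m'}>0$, and put

$$W_j=\frac1{d_1}+\dots+\frac1{d_j}.$$

Choose $k\le m'$ to maximise $\Lambda^k/W_k$. Comparison with the index 1 gives $W_k\le\Lambda^{k-1}/d_1$. Comparison with an index $k+u\le m'$, where $u\ge1$, gives

$$\frac u{d_{k+u}}\ge W_{k+u}-W_k\ge(\Lambda^u-1)W_k. \tag{6}$$

Let $P$ be the sum of the terms that contain some $\pi_i$ with $i\le k$, and let $b=4/(\Lambda W_k)$. Among the other terms, at most $u$ have largest index $k+u$, and each of these has coefficient at most $d_{k+u}$. By (6), and since $\Lambda\ge1024$,

$$J-P\le\frac1{W_k}\sum_{u\ge1}\frac{u^2}{\Lambda^u-1}\le\frac2{\Lambda W_k}=\frac b2.$$

This is (i).

For (ii), suppose $\pi$ is fully mixed and $\partial_jP\le CP$ for all $j$. For each $i\le k$, the polynomial $P$ contains a term $d_i\pi_i\pi_j$. Hence $d_i\pi_i\le\partial_jP\le CP$, and so

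$$P\le\sum_{i\le k}\pi_i\,\partial_iP\le C^2P^2W_k.$$

As $P(\pi)>0$, we get $P(\pi)\ge1/(C^2W_k)=b$.

Lemma 2 now gives an equilibrium with $J\ge b\ge4d_1\Lambda^{-m}$. Using $\max J\le m^2d_1$ and $m^2\le4\cdot2^m$, we conclude that

$$\rho\ge\gamma(2\Lambda)^{-m}\ge(\beta^5/2048)^m\ge(\beta/5)^{5m}.\qquad\square$$

The constant in part (a) is very small. Its significance is that it does not depend on the rewards or the transition probabilities.

No such constant exists for $\lambda=0$. To see this, take $\gamma=1$ and alter the starting probabilities in Pendrith and McGarity's Figure 3. Start at $A$ with probability $p<1/2$, and otherwise at $B$. From $A$ the agent can stop and receive $2p$, or move to an observation to which $B$ also leads. That observation pays 1 if the start was $A$, and 0 otherwise. Its consistent value is at most $p$, so the agent stops in every equilibrium, and $\rho=2p$.

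Can part (a) be improved as we approach Monte Carlo? The next result gives a limiting guarantee that is singly exponential for every horizon.

**Theorem 2** *Fix a process, and let $N$ be the number of distinct positive values of $J$ at critical policies. Then $N\le L^m$, and*

$$\liminf_{(\gamma,\lambda)\to(1,1)}\rho(\gamma,\lambda)\ \ge\ N^{-(L-1)}\ \ge\ L^{-m(L-1)}.$$

**Proof** *Counting values.* A critical policy with $j$ positive coordinates is a critical point of $J$ on the affine hull of a face of $\Pi$, of dimension $d\le j$. The complex critical set on that affine space is defined by $d$ equations of degree at most $L-1$. By Bézout's inequality it has at most $(L-1)^d$ irreducible components (Heintz 1983). The polynomial $J$ is constant on each, since its differential vanishes there. Summing over supports,

$$N\le\sum_j\binom mj(L-1)^j=L^m.$$

*Finding a gap.* Scale the rewards so that $\max J=J(\pi^*)=1$, and put

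$$X_w=\{\pi\in\Pi:J(\pi)\ge w^{1-L}\}.$$

Write the positive critical values as $w_i^{1-L}$, with $1=w_1<\dots<w_N$, and put $w_{N+1}=\infty$. Let $i$ be the first index with $w_{i+1}>w_i+1$. Then $w_i\le i\le N$.

Fix $w$ with $w_i<w<w_{i+1}-1$, and let $X=X_{w+1}$. The compact band

$$Y=\{\pi\in X:J(\pi)\le w^{1-L}\}$$

contains no critical policy.

For $\pi\in X_w$ and $t\in[0,1]$, we have

$$J\big((1-t)\pi+t\pi^*\big)\ge(1-t)^Lw^{1-L}+t^L\ge(w+1)^{1-L}. \tag{7}$$

The first inequality holds because $J$ is homogeneous with nonnegative coefficients. The second is convexity of $x^L$, applied at the points $(1-t)/w$ and $t$ with weights proportional to $w$ and 1. Thus $X_w$ can be contracted to a point inside $X$.

*The Monte Carlo map.* Let $f_0(\pi)$ be the projection of $\pi+\tau\nabla J(\pi)$ onto $\Pi$, where $1/\tau$ is a Lipschitz constant for $\nabla J$ on $\Pi$. The fixed points of $f_0$ are the critical policies, and the usual estimate for a projected gradient step gives

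$$J(f_0(\pi))\ge J(\pi)+\|f_0(\pi)-\pi\|^2/(2\tau).$$

So $f_0$ never lowers $J$, and on $Y$ it raises $J$ by at least a positive constant. It follows that $f_0(X)$ is a compact subset of $\{J>(w+1)^{1-L}\}$, and that some iterate of $f_0$ maps $X$ into $X_w$.

By (7), that iterate is homotopic to a constant as a map from $X$ to $X$. Hence $f_0$ acts nilpotently on the reduced rational homology of $X$, and its Lefschetz number is 1. The set $X$ is compact and semialgebraic, so it is homeomorphic to a finite polyhedron (Bochnak, Coste, & Roy 1998). By the Lefschetz fixed point theorem (Hatcher 2002), every self-map of $X$ homotopic to $f_0$ has a fixed point.

*Perturbing the map.* For $\epsilon>0$, let $\pi^\epsilon$ be $\pi$ mixed with weight $\epsilon$ of the uniform policy. Let $f(\pi)$ be the projection of $\pi+\tau F(\pi^\epsilon)$ onto $\Pi$. By Lemma 1(c), $f$ tends uniformly to $f_0$ as $(\gamma,\lambda,\epsilon)\to(1,1,0)$.

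For all parameters close enough to that limit, the segment from $f_0(\pi)$ to $f(\pi)$ lies in $X$ for every $\pi\in X$, and $f$ has no fixed point in $Y$. So $f$ has a fixed point $\pi\in X_w$. This policy is greedy for $Q^{\pi^\epsilon}$.

Letting $\epsilon\to0$ along a subsequence, with $\gamma$ and $\lambda$ fixed, gives a learning equilibrium in $X_w$. Therefore $\liminf\rho\ge w^{1-L}$. Finally, let $w$ decrease to $w_i\le N$. □

We now show that the exponential dependence on $m$ is real. A single cycle loses only a factor proportional to its length. We obtain more by replacing one arc of a cycle with a whole game, and repeating.

**Theorem 3** *For every $k\ge1$ there is a process with $L=2$ and two observations, each visited once and each having $3k+1$ actions, with the following property. For all $\gamma>0$ and $\lambda$ with $\gamma\lambda<1$, it has exactly one learning equilibrium, and*

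$$\rho(\gamma,\lambda)<2^{1-k}=2^{(8-m)/6}.$$

**Proof** In any arc process, $J_\gamma=\gamma J$ and $J=\frac12\sum_{u,v}\omega(u,v)\pi_u\pi_v$. If $s'$ is the observation other than $s$, equation (3) reads

$$Q(s,v)=\tfrac12q_v+\tfrac12\gamma(1-\lambda)V(s').$$

For every $\pi$ this system has a unique solution, which is nonnegative. The learning equilibria are therefore exactly the Nash equilibria of the game with payoffs (1). The two players' expected payoffs sum to $2(1+\beta)J$.

*The graphs.* The graph $D_0$ has one action for each player, joined in both directions by arcs of weight $1/4$. The graph $D_{k+1}$ has eight groups of actions, numbered modulo 8. Even groups belong to $A$ and odd groups to $B$.

- Groups 0 and 1 are the actions of $A$ and $B$ in $D_k$. They keep the arcs of $D_k$, with all weights doubled.
- Groups $2,\dots,7$ each contain one new action.
- For $j=1,\dots,7$, an arc of weight 1 runs from every member of group $j$ to every member of group $j+1$.

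Each player has $3k+1$ actions in $D_k$. For $k\ge1$ there is an arc of weight $2^{k-1}$, so $\max J\ge2^{k-2}$.

Fix $\beta\in[0,1)$. We prove two statements about $D_k$ by induction.

(I) Against any strategy of its opponent, each player has an action with payoff greater than $\beta/2$.

(II) There is exactly one Nash equilibrium, and both its payoffs lie in $(\beta/2,\,1/2)$.

In $D_0$ both payoffs are $(1+\beta)/4$, so both statements hold. Assume them for $D_k$, and consider any pair of strategies in $D_{k+1}$.

*Payoffs of groups.* Let $Z_j$ be the probability of group $j$, and let $\hat q_j$ be the best payoff of an action in that group. Let $e_0$ be twice $A$'s best payoff in $D_k$ against $B$'s conditional strategy on group 1. Define $e_1$ likewise for $B$, using $A$'s conditional strategy on group 0. If a group has probability zero, choose its conditional strategy arbitrarily. By (I), $e_0,e_1>\beta$.

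From (1),

$$\hat q_0=Z_7+e_0Z_1,\qquad\hat q_1=e_1Z_0+\beta Z_2,\qquad\hat q_j=Z_{j-1}+\beta Z_{j+1}\quad(2\le j\le7). \tag{8}$$

Adding these gives

$$\begin{aligned}\hat q_0+\hat q_2+\hat q_4+\hat q_6&=(1+e_0)Z_1+(1+\beta)(1-Z_1),\\\hat q_1+\hat q_3+\hat q_5+\hat q_7&=(e_1+\beta)Z_0+(1+\beta)(1-Z_0).\end{aligned} \tag{9}$$

Both sums exceed $2\beta$, which proves (I) for $D_{k+1}$.

*Every group is used.* Now suppose the strategies form an equilibrium. If $Z_j>0$, then $\hat q_j$ is its owner's best payoff overall, and is positive by (I).

The new arcs treat all members of a group alike. So if $Z_0$ and $Z_1$ are both positive, the conditional strategies form the unique equilibrium of $D_k$. In that case (II) gives $e_0,e_1\in(\beta,1)$.

If some group is unused, there is a $j$ with $Z_{j-1}=0<Z_j$. By (8), $\hat q_j$ is then a multiple of $Z_{j+1}$, so $Z_{j+1}>0$. There are three cases.

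- If $j=0$, then $\hat q_0=e_0Z_1<Z_1\le\hat q_2$.
- If $1\le j\le6$, then $\hat q_j=\beta Z_{j+1}<Z_{j+1}\le\hat q_{j+2}$.
- If $j=7$, then $\hat q_7=\beta Z_0<e_1Z_0\le\hat q_1$.

In each case the owner of group $j$ has a better action elsewhere, a contradiction. So every $Z_j$ is positive.

*Uniqueness.* The conditional strategies on groups 0 and 1, and hence $e_0,e_1\in(\beta,1)$, are now determined. All four groups of each player have equal payoff.

For $A$, equation (8) expresses $(\hat q_0,\hat q_2,\hat q_4,\hat q_6)$ as a matrix times $(Z_7,Z_1,Z_3,Z_5)$. Each column has diagonal entry 1 and one other entry, $e_0$ or $\beta$. For $B$, it expresses $(\hat q_1,\hat q_3,\hat q_5,\hat q_7)$ as a matrix times $(Z_0,Z_2,Z_4,Z_6)$. Each column has diagonal entry $e_1$ or 1 and one other entry, $\beta$.

Both matrices are strictly diagonally dominant by columns, and hence invertible. Each player's group probabilities are therefore determined up to scale, and they sum to 1. So there is at most one equilibrium, and there is at least one by Nash's theorem.

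Each equilibrium payoff is a quarter of the corresponding sum in (9). Those sums lie in $(2\beta,2)$, which completes the proof of (II).

At the equilibrium of $D_k$ we now have $2(1+\beta)J<1$, so $J<1/2$. Dividing by $\max J\ge2^{k-2}$ gives the result. □

In this process the uniformly random policy earns at least $(3k+1)^{-2}$ of the optimum. The only policy at which the learner can rest is thus exponentially worse than acting at random.

Theorems 1(b) and 3 together show that, for each fixed $0<\gamma\lambda<1$, the worst value of $\rho$ over two-step processes with at most $m$ pairs is $2^{-\Theta(m)}$. The implied constants stay bounded as $\gamma\lambda\uparrow1$, yet $\rho=1$ at $\gamma\lambda=1$.

Next we examine the dependence on the horizon. Theorem 2 has the product $m(L-1)$ in its exponent, and a product of this order is needed.

**Theorem 4** *For all $k,n\ge1$ there is a process with $L=2n$ and $m=6k+2$ in which, for all $\gamma>0$ and $\lambda$ with $\gamma\lambda<1$, every learning equilibrium earns less than*

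$$2^{-(k-1)n}=2^{-(m-8)L/12}$$

*of the optimum.*

**Proof** Run the arc process of $D_k$ for $n$ rounds, using the same two observations and an independent coin in each round. Pay only at the last step, and let the payment be the product of the $n$ arc weights. If $j(\pi)$ is the undiscounted value of a single round, then $J_\gamma=\gamma^{L-1}j^n$.

The sequence of observations is independent of the actions, so the $V$ terms in (3) do not depend on the action being evaluated. Each observation is visited once in each round. Averaging over the rounds gives

$$Q(s,v)=\frac{j(\pi)^{n-1}}{2n}\Big(1+\beta^2+\dots+\beta^{2(n-1)}\Big)q_v+(\text{a term independent of }v).$$

A learning equilibrium therefore either has $j(\pi)=0$, or is the Nash equilibrium of $D_k$. In both cases $j(\pi)<2^{1-k}\max j$. Raising this to the power $n$ proves the claim. □

When observations recur, a very small process can have the worst policy as its only equilibrium.

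**Theorem 5** *There is a process with one observation, three actions and $L=3$ in which, for all $\gamma>0$ and $\lambda$ with $\gamma\lambda<1$, the only learning equilibrium is the unique worst policy. This policy is also the only one that is greedy for its own undiscounted first-visit Monte Carlo Q-values.*

**Proof** Number the actions modulo 3, and let $x_a$ be their probabilities. Put $\sigma(0)=0$, $\sigma(1)=1$ and $\sigma(2)=-1$. At the last step pay $1+\sigma(a_2-a_0)$, plus a further 1 unless the three actions are all different.

The $\sigma$ term has mean zero, so $J_\gamma=\gamma^2(2-6x_0x_1x_2)$. The uniform policy is the unique minimiser.

Conditioning on each of the three actions in turn gives, up to a term independent of $a$,

$$Q(a)=-\mu\,x_{a-1}x_{a+1}+\nu\,(x_{a-1}-x_{a+1}).$$

For every-visit values, $\mu=2(1+\beta+\beta^2)/3$ and $\nu=(1-\beta^2)/3$. For undiscounted first-visit values, $\mu=2$ and $\nu=-1$. In both cases $\mu>0$ and $\nu\ne0$.

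If only action $a$ is used, then $Q(a\pm1)-Q(a)=\pm\nu$, so $a$ is not greedy. If exactly $a$ and $a+1$ are used, then $Q(a+1)-Q(a)=\nu$, so they are not both greedy.

If all three are used, their values are equal, so the plain and $x$-weighted averages of $Q$ agree. The $\nu$ terms vanish from both averages, leaving

$$x_0x_1+x_1x_2+x_2x_0=9x_0x_1x_2.$$

This says $\sum_a1/x_a=9$, which holds only for the uniform policy. That policy does make the three values equal. □

The last sentence of Theorem 5 explains our use of every-visit values. When observations recur, Pendrith and McGarity's Theorem 1 has to be read as in its proof, where a change of action applies at all visits. Perkins (2002) builds a learning method on comparisons of that kind. The theorem does not hold for greediness with respect to first-visit Q-values. No such distinction arises in Theorem 3.

## From Discounted Equilibria to Blackwell Optimality

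Pendrith and McGarity suggested that criteria such as Blackwell optimality might be hard to carry over to non-Markov domains. In a finite Markov decision process, the deterministic policies that are optimal for a discount factor close enough to 1 are Blackwell optimal (Blackwell 1962). Raising the discount factor is therefore a sound way of reaching them.

In the process of Theorem 3 we have $J_\gamma=\gamma J$. All discount factors agree on the ranking of policies, and there are deterministic policies that are optimal for all of them. Even so, we have the following.

**Corollary 1** *In the process of Theorem 3, every limit of discounted Monte Carlo equilibria as $\gamma\uparrow1$ earns at most $2^{1-k}$ of the undiscounted value of a Blackwell optimal observation-based policy.*

This is immediate from Theorem 3 and the continuity of $J$.

Ties between optimal policies are essential for one process to defeat every $\gamma\lambda<1$. Suppose the undiscounted optimum $\pi^*$ is unique. In the proof of Theorem 2, take $X$ to be a superlevel set whose only critical value is the maximum. A high iterate of $f_0$ maps $X$ into a convex neighbourhood of $\pi^*$ inside $X$, and the same argument gives $\rho\to1$.

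For a fixed $\gamma\lambda<1$, however, exact ties are not needed. The Nash correspondence has a closed graph, so the inequality in Theorem 3 survives all sufficiently small changes to the arc weights.

## Conclusions

The stability of optimal policies under undiscounted Monte Carlo returns does not extend, even approximately, to nearby values of $\gamma$ and $\lambda$. With nonnegative rewards and $\gamma\lambda>0$, some equilibrium always retains a fraction of the optimum that depends only on these parameters and the size of the process. For two-step processes that fraction is exponentially small in the size of the lookup table, and this order cannot be improved.

These results concern greedy equilibria. We make no claim that a learner converges to them, and a fixed rate of exploration is a different problem. In the game of Table 2, alternating best replies started at an optimal policy circulate among optimal policies for ever. Kleinberg et al. (2011) give other games in which cycling outperforms equilibrium. Theorem 3 says that, in its process, a learner cannot both settle at a greedy equilibrium and perform well.

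Three gaps remain. We have not determined the exact base of the exponential for $L=2$. Theorems 2 and 4 differ by a factor of order $\log L$ in the exponent. For fixed $\gamma\lambda<1$ and $L>2$, the guarantee of Theorem 1(a) is much smaller than any example we know.
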